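# Reversal Is a Hitting Probability: How Masked Diffusion Models Extend Attention to Unseen Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model (MDM) trained on "[**M**] is $B$" can often answer "$B$ is [**M**]". This ability has been attributed to a positive correlation between forward and reverse attention scores under Rotary Position Embedding (RoPE). We ask what the reverse score actually is after training, when the model must also learn to ignore a competing entity. For a wide one-layer encoder with jointly trained query, keys and values, the answer is a harmonic measure. Place the offsets on the real axis of a plane and start a Brownian motion at the test offset. The normalized score converges to the probability that the motion hits the training offsets of the evidence before those of the competitor. This determines the limiting reverse accuracy exactly, and the limit does not depend on the correlation. Mirrored queries can all succeed or all fail, and an arbitrarily small fraction $\rho$ of shorter forward sentences can reduce their accuracy from $1$ to $\rho$.

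## 1 Introduction

Autoregressive models that learn "$A$ is $B$" usually cannot complete "$B$ is $A$" (Berglund et al., 2024; Zhu et al., 2024). MDMs do much better. *Breaking the Reversal Curse* (henceforth BRC) locates the reason in the encoder. Under a covariance assumption on the key, it proves that the scores of $B$ at offsets $\Delta$ and $-\Delta$ from the mask have expected correlation at least $\frac1D\mathrm{Tr}\,\mathbf R(2\Delta)$. Raising one score should therefore tend to raise the other.

Training also lowers scores. A token that is evidence for a mask in its own sentence is a distractor for a mask in a neighboring sentence. Its score is pushed up on one set of offsets and down on another, and a reverse query usually lies in neither set. We therefore ask: *how does training extend the score from these two sets to all other offsets?*

We show that the extension is harmonic in a plane containing the sequence. Geometrically spaced RoPE frequencies give each octave equal weight, which turns the cost of learning a score into a two-dimensional Dirichlet integral. That integral cannot increase when the values of the score are folded. This property rules out convergence to a wrong token selection, although the loss is nonconvex.

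Our contributions are:

- **The trained score:** Gradient flow on the cross-entropy loss produces a harmonic measure (Theorem 3.1). Nothing is assumed about the trained weights.
- **Exact reverse accuracy:** We obtain a closed-form criterion for two intervals, together with cases of complete success and complete failure (Corollaries 3.2–3.4).
- **A sharp limit on transfer:** We find the largest fraction of the forward score gap that can survive mirroring (Corollary 3.5).

## 2 Preliminaries

### 2.1 Masked Reconstruction with a Competing Entity

**Data.** There are $N\ge3$ facts "$A_l$ is $B_l$". Let $E,F\subset\mathbb R\setminus\{0\}$ be disjoint nonempty sets, each a finite union of compact intervals of positive length. Let $(X,Y)$ have a density on $E\times F$ that is bounded above and away from zero.

Independently of $(X,Y)$, a training example draws a uniform ordered pair $l\ne l'$. It masks $A_l$, places the *evidence* $B_l$ at offset $\lfloor LX\rfloor$ from the mask, and places the *distractor* $B_{l'}$ at offset $\lfloor LY\rfloor$. Here $L$ is the length scale. Forward-only training means $E\subset(0,\infty)$.

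**Architecture.** The mask has a query $\mathbf q\in\mathbb R^D$, where $D=2m$. Token $B_l$ has a key $\mathbf k_l\in\mathbb R^D$ and a value $\mathbf v_l\in\mathbb R^N$, with the unembedding absorbed into the value. Its score at offset $\Delta$ is
$$S_l(\Delta)=D^{-1/2}\,\mathbf q^\top\mathbf R(\Delta)\mathbf k_l .$$
The matrix $\mathbf R(\Delta)$ rotates plane $j\in\{0,\dots,m-1\}$ by $\Delta\theta_j$, where $\theta_j=b^{-j/m}$ and $b$ is the RoPE base.

The mask attends to the two entity tokens. If $\alpha$ is the softmax weight of the evidence, the logits over $A_1,\dots,A_N$ are $\alpha\mathbf v_l+(1-\alpha)\mathbf v_{l'}$.

**Training.** We run gradient flow in $\mathbf q$, all $\mathbf k_l$ and all $\mathbf v_l$ on the expected cross-entropy of $A_l$. Initially $\mathbf q\sim\mathcal N(0,\sigma^2I)$, and the keys and values are zero. By symmetry, all tokens share one score function $S$ throughout training. We stop when the mean forward gap
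$$\Gamma=\mathbb E\big[S(\lfloor LX\rfloor)-S(\lfloor LY\rfloor)\big]$$
first reaches a level $M$.

### 2.2 Reverse Inference and Implicit Bias in Earlier Work

The closest analysis after BRC is that of Jeon et al. (2026). They separate position-invariant storage in the values from routing by attention. They prove positive score correlation, and show that the storage part of a forward gradient step lowers the reverse loss to first order. They note that retrieval also depends on competing context. Our theorem determines the outcome of that competition in the model above.

Singh et al. (2026) study the score profile of a RoPE head trained to select one fixed offset, under a structural assumption on its weights. Tarzanagh et al. (2023) relate attention training to max-margin problems and show that gradient descent can select tokens that are only locally optimal. Vasudeva et al. (2024) prove global convergence for nearly orthogonal tokens. Our tokens are far from orthogonal, since the same entities occur in both roles and at adjacent offsets.

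Several ingredients are known:

- The passage from a RoPE sum to an integral against $d\theta/\theta$ appears in Appendix C.2 of BRC.
- The kernel regime of a product parameterization is described by Chizat et al. (2019) and Woodworth et al. (2020).
- Our final step follows the perceptron argument (Novikoff, 1962).
- Hochreiter et al. (2002) interpret support vector machines electrostatically, and Zhu et al. (2003) design classifiers from hitting probabilities.

What is new here is that ordinary training of a RoPE head produces such a classifier, and that this classifier decides reverse inference.

## 3 What Forward Training Teaches About Reversal

### 3.1 Correlation Alone Does Not Determine Reversal

Suppose $\log b/\log L\to\infty$. All but a vanishing fraction of the $\theta_j$ are then below $L^{-2}$, so
$$\tfrac1D\mathrm{Tr}\,\mathbf R(2\Delta)=\tfrac1m\textstyle\sum_j\cos(2\Delta\theta_j)\to1\qquad\text{uniformly for }|\Delta|=O(L).\tag{1}$$
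The correlation bound is thus as strong as possible. However, the slow planes responsible for (1) add almost the same amount to the scores of the evidence and the distractor, and softmax cancels a common shift. The comparison between the two tokens is decided by frequencies of order $1/L$.

### 3.2 Harmonic Measure Determines Reversal

Let $H=H_{E,F}$ be the unique continuous function on the Riemann sphere that equals $1$ on $E$, equals $0$ on $F$, and is harmonic elsewhere. By Kakutani's theorem (see Garnett & Marshall, 2005),
$$H(z)=\Pr\big[\text{planar Brownian motion started at }z\text{ hits }E\text{ before }F\big].$$

**Theorem 3.1.** *Fix $N$, $\sigma>0$, $E$, $F$ and the law of $(X,Y)$. Take any sequence of models with*
$$L\to\infty,\qquad L/b\to0,\qquad M\to\infty,\qquad M\log b/\sqrt D\to0 .\tag{2}$$
*With probability tending to one, $\Gamma$ reaches $M$. At that time the following limits hold in probability over the initialization.*

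*(a) For every $K>0$,*
$$\inf_{C\in\mathbb R}\int_{-K}^K\Big(\frac{S(\lfloor Lz\rfloor)}{M}-H(z)-C\Big)^2dz\to0 .$$

*(b) Let test queries place the evidence at $\lfloor LX'\rfloor$ and the distractor at $\lfloor LY'\rfloor$. Suppose $(X',Y')$ has a density and $\Pr[H(X')=H(Y')]=0$. Then*
$$\text{top-1 accuracy}\to\Pr\big[H(X')>H(Y')\big].$$

The proof is in Appendices B.1–B.4. The head dimension may be much smaller than $L$, so the model need not be able to fit offsets one at a time.

Forward accuracy tends to one. The limiting score depends only on the sets $E$ and $F$, and not on how often their offsets occur, on the base, or on the correlation in (1). It is also conformally invariant: $H_{TE,TF}\circ T=H_{E,F}$ for every real Möbius map $T$ with no pole in $E\cup F$. RoPE builds in translation invariance, and the trained limit is additionally invariant under dilations and inversions.

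### 3.3 When Reversal Succeeds and When It Fails

All statements below concern forward-only training in the limit (2). They are proved in Appendix B.5. We first reverse the fact and leave its context in place.

**Corollary 3.2.** *If $(-E)\cap F=\emptyset$, the accuracy on $(X',Y')=(-X,Y)$ tends to $1$.*

Next we mirror the whole query, taking $(X',Y')=(-X,-Y)$.

**Corollary 3.3.** *Let $E=[x_1,x_2]$ and $F=[y_1,y_2]$, and set*
$$r(z)=\frac{(z-x_1)(z-x_2)}{(z-y_1)(z-y_2)} .$$
*For real $x,y\notin E\cup F$, we have $H(x)>H(y)$ if and only if $r(x)<r(y)$. In particular:*

*(a) If both intervals lie to the right of the mask, mirrored accuracy tends to $1$.*

*(b) If $E=[2,3]$ and $F=[-5,-4]$, mirrored accuracy tends to $0$.*

In (a), the model has never seen a token on the left. It still carries over the correct rule, whether that rule is "take the nearer entity" or "take the farther entity".

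In (b), every mirrored offset is unseen, and the correlation bound may tend to one as in (1). The architecture can solve both directions at once, by Lemma B.3 applied to $E\cup(-E)$ and $F\cup(-F)$. Training selects a solution that gets the reverse direction wrong.

**Corollary 3.4.** *Fix $\rho\in[0,1)$. Let $Y$ be uniform on $[3,4]$. Independently, let $X$ be uniform on $[1,2]$ with probability $\rho$ and uniform on $[5,6]$ otherwise. Mirrored accuracy tends to $1$ if $\rho=0$, and to $\rho$ if $\rho>0$.*

A small share of correct forward examples can therefore destroy reversal while leaving forward accuracy unchanged. Even when mirrored queries succeed, their margin is limited.

**Corollary 3.5.** *If $E\cup F\subset[d_1,d_2]\subset(0,\infty)$, then for $x\in E$ and $y\in F$,*
$$|H(-x)-H(-y)|\le\frac2\pi\arcsin\left[\Big(\frac{\sqrt{d_2}-\sqrt{d_1}}{\sqrt{d_2}+\sqrt{d_1}}\Big)^2\right].$$
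*For every $d_1<d_2$, this constant is the best possible.*

The forward gap is $H(x)-H(y)=1$. If the longest training offset is at most four times the shortest, less than $7.1\%$ of that gap survives mirroring.

## 4 Conclusion

In a wide one-layer encoder, forward training extends attention to unseen offsets by harmonic measure. This supports the view of BRC that the architecture links the two directions, and it identifies which reverse queries the link answers correctly.

The result is asymptotic. We give no convergence rate and report no experiments. The model has one distractor and zero initial keys and values, and it omits attention to masks and filler words. Condition (2) also excludes infinite training time at fixed width, where separately trained queries and keys are known to have a different bias (Sheen et al., 2024).

## A Notations and Classical Facts

We identify each RoPE plane with $\mathbb C$. The sequence in (2) is indexed by $n$, which we usually suppress. We fix $K\ge1$ with $E\cup F\subset[-K,K]$.

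| Symbol | Description |
|---|---|
| $h=(\log b)/m$ | Logarithmic spacing of the frequencies |
| $\omega_j=L\theta_j=Le^{-hj}$ | Rescaled frequency |
| $w_j=h\lvert q_j(0)\rvert^2/(2\sigma^2)$ | Initial weight of plane $j$ |
| $\langle a,c\rangle=\mathrm{Re}\sum_ja_j\bar c_j/w_j$ | Inner product on $\mathbb C^m$, with norm $\lVert\cdot\rVert$ |
| $u_a(z)=\mathrm{Re}\sum_ja_je^{i\theta_j\lfloor Lz\rfloor}$ | Score with coefficients $a$ |
| $g_a=u_a(X)-u_a(Y)$ | Score gap on a training example |

For measurable $u:\mathbb R\to\mathbb R$, define
$$\mathcal E(u)=\frac1{2\pi^2}\iint\frac{(u(z)-u(z'))^2}{(z-z')^2}\,dz\,dz' .$$
We use two classical facts.

**Plancherel's formula.** Suppose $u(z+t)-u(z)=\mathrm{Re}\int_0^\infty f(\omega)(e^{i\omega t}-1)e^{i\omega z}d\omega$ in $L^2(dz)$ for every $t$. Then
$$\mathcal E(u)=\int_0^\infty|f(\omega)|^2\,\omega\,d\omega.\tag{3}$$

**Dirichlet's principle.** The quantity $2\pi\mathcal E(u)$ is the Dirichlet integral of the harmonic extension of $u$ to both half-planes (Douglas, 1931). The condenser potential $H$ minimizes that integral given its values on $E$ and $F$ (see Bagby, 1967). Thus $\kappa:=\mathcal E(H)\in(0,\infty)$, and
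$$v=1\text{ a.e. on }E,\quad v=0\text{ a.e. on }F\quad\Longrightarrow\quad\mathcal E(v)\ge\kappa.\tag{4}$$
We write $\gamma=\kappa^{-1/2}$.

## B Details on Theoretical Results

### B.1 Reduction of the Gradient Flow

The loss $\mathcal L$ is smooth and nonnegative, so the flow exists for all time. The loss and the initialization are invariant under permutations of the facts, and the coordinate sum of each value is conserved. Hence $\mathbf k_l=\mathbf k$ and $\mathbf v_l=\lambda(\mathbf e_l-\mathbf 1/N)$. On this subspace the flow is
$$\dot{\mathbf q}=-\nabla_{\mathbf q}\mathcal L,\qquad N\dot{\mathbf k}=-\nabla_{\mathbf k}\mathcal L,\qquad(N-1)\dot\lambda=-\partial_\lambda\mathcal L .$$

Put $a_j=\bar q_jk_j/\sqrt D$, so that $S(\lfloor Lz\rfloor)=u_a(z)$. With $\alpha=1/(1+e^{-g_a})$, the loss of one example is
$$\ell=-\lambda\alpha+\log\big(e^{\lambda\alpha}+e^{\lambda(1-\alpha)}+N-2\big).$$
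Let $p$ and $p'$ be the predicted probabilities of $A_l$ and $A_{l'}$. Then
$$W:=-\frac{\partial\ell}{\partial g_a}=\lambda\alpha(1-\alpha)(1-p+p'),\qquad-\partial_\lambda\ell=\alpha(1-p)-(1-\alpha)p' .$$

Initially $-\partial_\lambda\ell=\frac12-\frac1N>0$. So $\lambda$ becomes positive, and $\mathcal L<\log N$ for all $t>0$. Since $\lambda=0$ forces $\mathcal L=\log N$, we have $\lambda>0$ for all $t>0$.

Let $\pi$ be the law of $(X,Y)$ reweighted by $W/\mathbb EW$, and set
$$\tau(t)=\frac{2\sigma^2}{hND}\int_0^t\mathbb EW\,dt',\qquad\varepsilon=\frac{h\sqrt{ND}}{\sigma^2}.$$
By (2), $\varepsilon M\to0$.

**Lemma B.1.** *The clock $\tau$ increases to infinity. For every $c\in\mathbb C^m$,*
$$\Big|\Big\langle\frac{da}{d\tau},c\Big\rangle-\mathbb E_\pi g_c\Big|\le2\varepsilon\|a\|\,\|c\|.\tag{5}$$

*Proof.* Put $\psi_j=e^{-i\theta_j\lfloor LX\rfloor}-e^{-i\theta_j\lfloor LY\rfloor}$ and $G_j=\mathbb E[W\psi_j]$. Since $g_a=\mathrm{Re}\sum_ja_j\bar\psi_j$,
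$$\dot q_j=\frac{k_j\bar G_j}{\sqrt D},\qquad\dot k_j=\frac{q_jG_j}{N\sqrt D},\qquad\dot a_j=\frac{|q_j|^2+N|k_j|^2}{ND}\,G_j .$$
The first two equations conserve $|q_j|^2-N|k_j|^2$. Therefore
$$(|q_j|^2+N|k_j|^2)^2=|q_j(0)|^4+4ND|a_j|^2,$$
and so
$$\frac{da_j}{d\tau}=\tilde w_j\,\mathbb E_\pi\psi_j,\qquad0\le\tilde w_j-w_j\le\varepsilon|a_j|.\tag{6}$$
As $|\psi_j|\le2$, this gives (5).

Suppose $\tau$ stays bounded for a fixed model. By (6), $a$ is bounded, so $\alpha(1-\alpha)$ is bounded below. Since $-\partial_\lambda\ell\le1-p$, we get $\lambda\dot\lambda\le C\dot\tau$ for a constant $C$. Hence $\lambda$ is bounded above.

For $t\ge1$, the bound $|\partial_\lambda\ell|\le1$ gives $\lambda\ge\log N-\mathcal L(1)>0$. Thus $W$ is bounded below for $t\ge1$, which contradicts the boundedness of $\tau$. ∎

### B.2 The Limit of the RoPE Norm

The variables $w_j/h$ are independent standard exponentials. By (2), $h\to0$ and $mh^2\to0$. Let $\nu_n=\sum_jw_j\omega_j^2\delta_{\omega_j}$. We claim that, in probability,
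$$\nu_n([0,R))\to\frac{R^2}2\quad(R>0),\qquad\sup_{s\in\mathbb N,\ s\ge1}\Big(\sum_{s\le\omega_j<s+1}w_j-\frac1s\Big)_+\to0.\tag{7}$$

In the first limit, the mean is a geometric sum. It tends to $R^2/2$ because $h\to0$, $L\to\infty$ and $L/b\to0$. The variance is at most $mh^2R^4$.

In the second, block $s$ contains at most $1+1/(hs)$ frequencies, so its mean weight is at most $h+1/s$. The variances of all blocks sum to at most $mh^2$. Chebyshev's inequality and a union bound give the claim.

Every subsequence has a further subsequence on which (7) holds almost surely, first for rational $R$ and then for all $R$ by monotonicity. It therefore suffices to prove the theorem for deterministic positive weights satisfying (7). For these weights, $\nu_n$ converges weakly to $\omega\,d\omega$ on bounded intervals.

Let $\chi(\omega)=(1-\omega)_+$. We center each score by a constant:
$$\tilde u_a=u_a-\mathrm{Re}\sum_ja_j\chi(\omega_j).$$

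**Lemma B.2 (Compactness).** *For large $n$ and all $a$, $\|\tilde u_a\|_{L^2[-K,K]}\le C_K\|a\|$. If $\|a^{(n)}\|\le1$, then a subsequence of $\tilde u_{a^{(n)}}$ converges in $L^2[-K,K]$ to the restriction of a function $u$ with $\mathcal E(u)\le1$.*

*Proof.* Split $\tilde u_a$ at an integer frequency $R\ge1$.

**High frequencies.** Let $P(\Delta)=\sum_{\omega_j\ge R}a_je^{i\theta_j\Delta}$ and $J=\lceil KL\rceil$. For $|t|\le\pi$, the Fejér kernel satisfies
$$0\le\sum_{\Delta\in\mathbb Z}\Big(1-\frac{|\Delta|}{2J}\Big)_+e^{it\Delta}\le\min\Big(2J,\frac{\pi^2}{2Jt^2}\Big).$$
Since $|\theta_j-\theta_{j'}|\le1$, the squared $L^2[-K,K]$ norm of the high part is at most
$$\frac2L\sum_\Delta\Big(1-\frac{|\Delta|}{2J}\Big)_+|P(\Delta)|^2\le C_K\sum_{\omega_j,\omega_{j'}\ge R}\frac{|a_j||a_{j'}|}{1+(\omega_j-\omega_{j'})^2}.$$
Group the frequencies into unit blocks and use $\sum_{s\in\mathbb Z}(1+s^2)^{-1}<\infty$. By Cauchy–Schwarz and (7), the last expression is at most
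$$C_K'\sum_{s\ge R}\Big(\sum_{s\le\omega_j<s+1}|a_j|\Big)^2\le C_K'\Big(\frac1R+o(1)\Big)\|a\|^2.\tag{8}$$

**Low frequencies.** Let $\mu_n=\sum_ja_j\omega_j\delta_{\omega_j}$. For every function $\varphi$, Cauchy–Schwarz gives
$$\int|\varphi|\,d|\mu_n|\le\|a\|\,\|\varphi\|_{L^2(\nu_n)}.\tag{9}$$
The low part equals $U_n(\lfloor Lz\rfloor/L)$, where
$$U_n(z)=\mathrm{Re}\int_{[0,R)}\frac{e^{i\omega z}-\chi(\omega)}{\omega}\,d\mu_n(\omega).$$
The integrand extends continuously to $\omega=0$, is bounded by $|z|+1$, and is $1$-Lipschitz in $z$. By (7) and (9), $U_n$ has supremum and Lipschitz constant at most $C_{K,R}\|a\|$ on $[-K-1,K+1]$. Taking $R=1$ and adding (8) proves the first claim.

**Passing to the limit.** Suppose $\|a^{(n)}\|\le1$. By (9), a subsequence of $\mu_n$ converges vaguely on $[0,\infty)$, and the limit is a functional of norm at most one on $L^2(\omega\,d\omega)$. It therefore equals $f(\omega)\,\omega\,d\omega$ with $\int|f|^2\omega\,d\omega\le1$.

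By (7) and (9), no mass accumulates at $R$. Hence $U_n$ converges pointwise, and by equicontinuity locally uniformly, to
$$u^R(z)=\mathrm{Re}\int_0^Rf(\omega)\big(e^{i\omega z}-\chi(\omega)\big)\,d\omega .$$
Since $f\in L^2[1,\infty)$, the functions $u^R$ converge locally in $L^2$ to some $u$ as $R\to\infty$. By (3), $\mathcal E(u)\le1$. Letting $n\to\infty$ and then $R\to\infty$ in (8) finishes the proof. ∎

**Lemma B.3 (Approximation).** *There are $c=c^{(n)}\in\mathbb C^m$ with $\|c\|^2\le\kappa+o(1)$ such that $u_c-u_c(0)\to H-H(0)$ uniformly on $[-K,K]$.*

*Proof.* The function $H-H(\infty)$ is continuous and $O(1/|z|)$. It is therefore uniformly continuous and square integrable on $\mathbb R$. Write it as $\mathrm{Re}\int_0^\infty f_0(\omega)e^{i\omega z}d\omega$. By (3), $\int|f_0|^2\omega\,d\omega=\kappa$.

Multiplying $f_0$ by $(1-\omega/R)_+$ does not increase this energy. By Fejér's theorem, the resulting function converges uniformly to $H-H(\infty)$ as $R\to\infty$.

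Next approximate the product in $L^2(\omega\,d\omega)$ by a continuous $f$ with compact support in $(0,R)$. By Cauchy–Schwarz, an error $\eta$ changes $\mathrm{Re}\int f(\omega)(e^{i\omega z}-1)\,d\omega$ by at most $\eta R|z|$.

For such an $f$, set $c_j=w_j\omega_jf(\omega_j)$. Then (7) gives
$$\|c\|^2=\int|f|^2d\nu_n\to\int|f|^2\omega\,d\omega,\qquad u_c(z)\to\mathrm{Re}\int f(\omega)e^{i\omega z}d\omega .$$
The second limit is uniform on $[-K,K]$ because $\sum_j|c_j|\omega_j$ stays bounded. A diagonal choice of $f$ completes the proof. ∎

### B.3 Folding Excludes Wrong Token Selections

Softmax saturates on confidently wrong examples as well as on confidently right ones. We must therefore control the absolute gap $|g_a|$. The next lemma shows that no pattern of right and wrong selections achieves a larger absolute margin than the correct pattern.

**Lemma B.4 (Folding).** *For every $\eta>0$ there is $\delta>0$ such that, for large $n$ and all $\|a\|\le1$,*
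$$\Pr\big[\,|g_a|\le\gamma+\eta\,\big]\ge\delta .$$

*Proof.* Suppose not. Then these probabilities tend to zero along some subsequence $a^{(n)}$. By Lemma B.2, a further subsequence of the centered scores converges almost everywhere on $[-K,K]$ to a function $u$ with $\mathcal E(u)\le1$. Fatou's lemma and the positivity of the density give
$$|u(x)-u(y)|\ge\gamma+\eta\qquad\text{for a.e. }(x,y)\in E\times F.$$

Let $\Sigma$ be the essential range of $u$ on $F$, and define
$$v(z)=\min\Big(1,\frac{\mathrm{dist}(u(z),\Sigma)}{\gamma+\eta}\Big).$$
Then $v=0$ a.e. on $F$, and by Fubini's theorem $v=1$ a.e. on $E$. Moreover, $|v(z)-v(z')|\le|u(z)-u(z')|/(\gamma+\eta)$. Hence $\mathcal E(v)\le(\gamma+\eta)^{-2}<\kappa$, contradicting (4). ∎

**Lemma B.5.** *For every $\eta>0$ there is $C_\eta$ such that, for large $n$ and at all positive times,*
$$\mathbb E_\pi g_a\le(\gamma+\eta)\|a\|+C_\eta .$$

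*Proof.* The case $a=0$ is trivial. Let $\pi_0$ be the law of $(X,Y)$ reweighted by $\alpha(1-\alpha)/Z$, where $Z=\mathbb E[\alpha(1-\alpha)]$.

The law $\pi$ is obtained from $\pi_0$ by a further reweighting proportional to $-\partial_\alpha\ell>0$. This factor is nonincreasing in $g_a$, because $\ell$ is convex in $\alpha$. Chebyshev's association inequality therefore gives $\mathbb E_\pi g_a\le\mathbb E_{\pi_0}g_a$.

We have $\frac14e^{-|g_a|}\le\alpha(1-\alpha)\le e^{-|g_a|}$. Jensen's inequality and Lemma B.4, applied to $a/\|a\|$, yield
$$\exp\big(\mathbb E_{\pi_0}|g_a|\big)\le\mathbb E_{\pi_0}e^{|g_a|}\le\frac1Z\le\frac4\delta\,e^{(\gamma+\eta)\|a\|}.$$
Take $C_\eta=\log(4/\delta)$. ∎

### B.4 Proof of Theorem 3.1

By Lemma B.1, the flow covers the range $0\le\tau\le2\kappa M$. All error terms below are uniform on this range.

**Upper bound on the norm.** Apply (5) with $c=a$, together with Lemma B.5. Whenever $\|a\|\ge C_\eta/\eta$,
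$$\frac{d\|a\|}{d\tau}\le\gamma+2\eta+2\varepsilon\|a\|.$$
Since $a(0)=0$, Grönwall's inequality gives $\|a\|\le e^{2\varepsilon\tau}\big(C_\eta/\eta+(\gamma+2\eta)\tau\big)$. Now $M\to\infty$, $\varepsilon M\to0$, and $\eta$ is arbitrary. Hence
$$\|a(\tau)\|\le\gamma\tau+o(M).\tag{10}$$

**Lower bound on the alignment.** Take $c$ from Lemma B.3. Then $g_c\to1$ uniformly on $E\times F$. By (5) and (10), $\frac d{d\tau}\langle a,c\rangle=1+o(1)$, so
$$\langle a(\tau),c\rangle=\tau+o(M).\tag{11}$$

**Convergence of the score.** Since $\kappa\gamma^2=1$, equations (10) and (11) give
$$\|\kappa a-\tau c\|^2\le\kappa^2\gamma^2\tau^2-2\kappa\tau^2+\kappa\tau^2+o(M^2)=o(M^2).$$
Lemma B.2 and the upper bound on the density give $|\mathbb Eg_{a'}|\le C\|a'\|$ for all $a'$. Therefore $\Gamma=\tau/\kappa+o(M)$.

It follows that $\Gamma$ first reaches $M$ at $\tau=\kappa M(1+o(1))$. At that time $\|a/M-c\|\to0$, and Lemmas B.2 and B.3 give (a).

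**Accuracy.** Since $\lambda>0$, the correct answer has the strictly largest logit exactly when $\alpha>\frac12$. This means $u_a(X')>u_a(Y')$. By (a), applied for every $K$, and the absolute continuity of the test law,
$$\frac{u_a(X')-u_a(Y')}{M}\to H(X')-H(Y')$$
in probability over the test query. The limit is nonzero almost surely, which gives (b). ∎

### B.5 Proofs of the Corollaries

**Corollary 3.2.** The complement of $E\cup F$ in the sphere is connected. By the strong maximum principle, $H>0$ off $F$. Hence $H(-X)>0=H(Y)$. ∎

**Corollary 3.3.** The degree-two map $r$ sends $E$ onto an interval $[-r_1,0]$ and $F$ onto an interval $[-\infty,-r_2]$. It covers each twice, counting multiplicity. So $E$ and $F$ are the full preimages of these slits, and $r_1<r_2$. By uniqueness, $H=\tilde H\circ r$, where $\tilde H$ is the harmonic function with values $1$ and $0$ on the two slits.

The Schwarz–Christoffel integral
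$$\int^\zeta\frac{dt}{\sqrt{t(t+r_1)(t+r_2)}}$$
maps the upper half-plane onto a rectangle with the slits as opposite sides. Consider the affine coordinate that equals $1$ and $0$ on these sides. Its normal derivative vanishes on the other two sides, so it extends by reflection and equals $\tilde H$. Thus $\tilde H$ decreases strictly along $(0,\infty)$. Since $r>0$ on $\mathbb R\setminus(E\cup F)$, the criterion follows.

For (a), write $r(z)=\frac{x_1-z}{y_1-z}\cdot\frac{x_2-z}{y_2-z}$ for $z<0$. If $E$ is nearer to the mask, both factors are positive and decreasing, and $-X>-Y$. If $F$ is nearer, both are positive and increasing, and $-X<-Y$. In either case $r(-X)<r(-Y)$.

For (b), we have
$$r(z)-1=\frac{-14(z+1)}{(z+4)(z+5)} .$$
This is positive on $[-3,-2]$ and negative on $[4,5]$, so $r(-X)>r(-Y)$. ∎

**Corollary 3.4.** The case $\rho=0$ is Corollary 3.3(a).

For $\rho>0$, the sets $E=[1,2]\cup[5,6]$ and $F=[3,4]$ are the full preimages of $[\frac94,\frac{25}4]$ and $[0,\frac14]$ under $\zeta=(z-\frac72)^2$. The criterion of Corollary 3.3 applies to this pair, since its proof did not use the location of the origin. The corresponding function
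$$\frac{\zeta-9/4}{\zeta}\cdot\frac{\zeta-25/4}{\zeta-1/4}$$
increases for $\zeta>\frac{25}4$. Hence $H$ increases strictly on $(-\infty,1)$. So $H(-X)>H(-Y)$ exactly when $X<Y$, which has probability $\rho$. ∎

**Corollary 3.5.** The map $z\mapsto\sqrt{(z-d_1)/(z-d_2)}$ sends the complement of $[d_1,d_2]$ in the sphere conformally onto the right half-plane. It sends $[-d_2,-d_1]$ onto $[s_1,s_2]$, where
$$s_1^2=\frac{2d_1}{d_1+d_2},\qquad s_2^2=\frac{d_1+d_2}{2d_2},\qquad\Lambda:=\frac{s_2}{s_1}=\frac{d_1+d_2}{2\sqrt{d_1d_2}} .$$
In this coordinate, $H$ is the Poisson integral of a function with values in $[0,1]$. The Poisson kernel at $s>0$ is the centered Cauchy density of scale $s$. So $|H(-x)-H(-y)|$ is at most the total variation distance between two such densities whose scale ratio is at most $\Lambda$.

Two centered Cauchy densities cross at plus and minus the geometric mean of their scales. The distance is therefore at most
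$$\frac2\pi\Big(\arctan\sqrt\Lambda-\arctan\frac1{\sqrt\Lambda}\Big)=\frac2\pi\arcsin\frac{\Lambda-1}{\Lambda+1},$$
which is the stated constant.

For the scales $s_1$ and $s_2$, equality is attained by the indicator of the boundary segment between the two crossing points. In the original coordinate, this segment is $[d_1,\sqrt{d_1d_2}]$. Take
$$E=[d_1,\sqrt{d_1d_2}-\eta],\qquad F=[\sqrt{d_1d_2}+\eta,d_2],\qquad x=d_1,\qquad y=d_2 .$$
As $\eta\to0$, the boundary values of $H$ converge boundedly and almost everywhere to that indicator. This proves sharpness. ∎
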